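# A SHORT PROOF OF CONSISTENCY AND SPARSISTENCY FOR THE GROUP BRIDGE ESTIMATOR IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tu, Park and Wang (2020) estimate the coefficient functions of a varying coefficient model by B-splines with an overlapping group bridge penalty. Their two theorems give the convergence rate $n^{-2/5}$, and exact zeros on the knot intervals where a coefficient is negligible. We give a short, self-contained proof of both under their two tuning conditions and standard regularity conditions. These include a fixed number of bounded covariates, boundedly many observations per subject, errors of bounded variance, bounded second derivatives, and a number of knots of exact order $n^{1/5}$. Sparsistency follows from consistency by a second-derivative test in one coordinate, and the probabilistic part reduces to adding variances. The proof also bounds the number of negligible intervals that the estimator keeps. This bound remains informative when a coefficient function vanishes on an interval but not everywhere, a case in which, as we show, the two tuning conditions cannot both hold.

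*Key words and phrases:* B-spline, functional sparsity, group bridge, longitudinal data, second-order condition.

## 1. Introduction

We revisit the large-sample theory of sparse estimation in the varying coefficient model (Hastie and Tibshirani (1993); Hoover et al. (1998))

$$y(t)=\boldsymbol x^T(t)\boldsymbol\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

where $\boldsymbol\beta=(\beta_1,\ldots,\beta_p)^T$ is unknown and each of $n$ subjects is observed at a few random times. A coefficient function may vanish everywhere, which is called *global sparsity*, or only on some intervals, which is called *local sparsity*.

Global sparsity in (1.1) was treated by Wang, Li and Huang (2008), among others. James, Wang and Zhu (2009) and Zhou, Wang and Wang (2013) considered zero regions in functional linear regression. Wang and Kai (2015) addressed both kinds of sparsity in nonparametric regression by applying the group bridge penalty of Huang et al. (2009) to overlapping groups of B-spline coefficients. Tu, Park and Wang (2020) carried this estimator over to (1.1) and established its consistency and sparsistency. Related estimators were analyzed by Guan, Lin and Cao (2018) and Wang et al. (2023).

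The established route to group bridge selection is that of Huang et al. (2009). After bounding the estimation error, one builds a second competitor by deleting the null coefficients from the estimator. The Karush–Kuhn–Tucker equations are summed against the deleted part, the groups that it meets only partially are accounted for, and the two objective values are compared. The outcome is a lower bound on the deleted block whenever that block is nonzero. With longitudinal spline designs, one also needs eigenvalue bounds, which Huang, Wu and Zhou (2004) derive from an exponential inequality.

Our proof dispenses with this second comparison. At a minimizer, the second derivative of the criterion in a nonzero coordinate is nonnegative. Because the penalty is very concave near zero, no group can then be both small and nonzero. This observation involves neither the response nor the true coefficients, and overlapping groups only strengthen it. The sparsistency condition of Tu, Park and Wang (2020) says exactly that the resulting gap is of larger order than the estimation error. The exponential inequality is also unnecessary, since one variance calculation controls both the Gram matrix and the noise.

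The ingredients have earlier sources. The second-derivative bound is due to Chen, Xu and Ye (2010) for the ungrouped bridge penalty; see Xue, Feng and Wu (2019) for related results with disjoint groups. Our consistency step adapts the basic inequality of Huang et al. (2009), with the sparse approximant of Wang and Kai (2015). The variance bound for a Gram matrix is familiar from series estimation (Newey (1997)). Our contribution is to combine these into a proof that takes only textbook properties of B-splines from outside.

We did not have access to the online supplement of Tu, Park and Wang (2020), which contains their proofs and their assumptions (A1)–(A6). The comparison above therefore refers to the earlier arguments. Their article identifies (A1)–(A6) as the standard conditions of Huang, Wu and Zhou (2004) and Wang, Li and Huang (2008), and we state explicitly those standard conditions that we use.

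Section 2 defines the estimator, and Section 3 states the results and discusses their scope. The assumptions and all proofs are in the Supplementary Material that follows.

## 2. Methodology

Subject $k=1,\ldots,n$ is observed at times $t_{k1},\ldots,t_{kn_k}$, and

$$y_k(t_{kl})=\boldsymbol x_k^T(t_{kl})\boldsymbol\beta(t_{kl})+\epsilon_k(t_{kl}).\tag{2.1}$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the $L_2$-norm of a vector of functions.

### 2.1. Spline representation

For the $i$th coefficient, divide $[0,1]$ into $G_i=K_i+1$ intervals $I_{i1},\ldots,I_{iG_i}$ of equal length, and put $K=K_n=\max_iK_i$. Let $B_{ij}$, for $j=1,\ldots,K_i+d+1$, be the B-splines of degree $d\ge1$ on this partition. The end knots may be repeated or continued at equal spacing.

The $B_{ij}$ are nonnegative and sum over $j$ to one. Those that do not vanish identically on $I_{ig}$ are indexed by $A_{ig}=\{g,\ldots,g+d\}$, and on $I_{ig}$ they form a basis of the polynomials of degree at most $d$ (Schumaker (1981), Chapter 4).

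A vector $\boldsymbol\alpha=(\alpha_{ij})$ defines the splines $s_{\boldsymbol\alpha,i}=\sum_j\alpha_{ij}B_{ij}$, which we collect in the vector $\boldsymbol s_{\boldsymbol\alpha}$. Its *groups* are the subvectors $\boldsymbol\alpha_{A_{ig}}=(\alpha_{ij}:j\in A_{ig})$. Let $\boldsymbol U_k$ be the matrix for which $\boldsymbol U_k\boldsymbol\alpha$ has entries $\boldsymbol x_k^T(t_{kl})\boldsymbol s_{\boldsymbol\alpha}(t_{kl})$, for $l=1,\ldots,n_k$. Stacking over subjects gives $\boldsymbol U$, and likewise $\boldsymbol y$ and $\boldsymbol\epsilon$.

### 2.2. Approximation and negligible intervals

If each $\beta_i''$ is bounded and each $K_i\asymp K$, there are vectors $\widetilde{\boldsymbol\alpha}^0$ with

$$\sup_t\|\boldsymbol s_{\widetilde{\boldsymbol\alpha}^0}(t)-\boldsymbol\beta(t)\|_2=O(K^{-2})\tag{2.2}$$

(Schumaker (1981), Theorem 6.27). We fix *any* nonrandom sequence of such vectors. Tu, Park and Wang (2020) use a particular one, the sparse modification of Wang and Kai (2015), but we need no property other than (2.2).

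Given constants $C_i>0$, let

$$\mathcal A_{i1}=\Big\{g:\sup_{I_{ig}}|\beta_i|>C_iK^{-2}\Big\},\qquad \mathcal A_{i2}=\Big\{g:\sup_{I_{ig}}|\beta_i|\le C_iK^{-2}\Big\}.$$

Thus $\mathcal A_{i2}$ indexes the intervals on which $\beta_i$ is negligible.

### 2.3. The penalized criterion

For $0<\gamma<1$ and $\lambda_n>0$, define

$$\mathrm{pl}(\boldsymbol\alpha)=\|\boldsymbol y-\boldsymbol U\boldsymbol\alpha\|_2^2+\lambda_nL(\boldsymbol\alpha),\qquad L(\boldsymbol\alpha)=\sum_{i=1}^p\sum_{g=1}^{G_i}\|\boldsymbol\alpha_{A_{ig}}\|_1^\gamma.\tag{2.3}$$

This criterion is continuous and coercive, so it has a minimizer. Let $\widehat{\boldsymbol\alpha}$ be any minimizer, and set $\widehat{\boldsymbol\beta}=\boldsymbol s_{\widehat{\boldsymbol\alpha}}$.

## 3. Large-Sample Properties

We work under assumptions (C1)–(C4) of Section A.1. They require independent subjects with boundedly many random observation times, bounded and nondegenerate covariates, centered errors of bounded variance, bounded $\beta_i''$, and $K_i\asymp n^{1/5}$.

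Tu, Park and Wang (2020) write the last requirement as $K_n=O(n^{1/5})$. This has to be read as an exact order, because with a constant number of knots the approximation error would not tend to zero.

Define

$$w_n=\Big(\sum_{i=1}^p\sum_{g\in\mathcal A_{i1}}\|\widetilde{\boldsymbol\alpha}^0_{A_{ig}}\|_1^{2(\gamma-1)}\Big)^{1/2},\qquad \rho_n=\lambda_nK_n^{\gamma-1}n^{-\gamma/2},$$

with $w_n=\infty$ if a group in the sum is zero.

**Theorem 1** (Consistency)**.** *Assume* (C1)–(C4) *and*

(S1) $\quad\lambda_n(d+1)^{1/2}w_n=O(n^{1/2})$.

*Then* $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2=O_p(n^{-2/5})$.

Next, let $N_n$ be the number of pairs $(i,g)$ with $g\in\mathcal A_{i2}$ and $\widehat{\boldsymbol\alpha}_{A_{ig}}\ne\boldsymbol0$.

**Theorem 2** (Sparsistency)**.** *Under the assumptions of Theorem* 1,

$$N_n=O_p\big(\rho_n^{-2/(2-\gamma)}\big).\tag{3.1}$$

*In particular, suppose also that*

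(S2) $\quad\rho_n\to\infty$.

*Then, with probability tending to one, $\widehat{\boldsymbol\alpha}_{A_{ig}}=\boldsymbol0$ for every $i$ and every $g\in\mathcal A_{i2}$.*

Theorem 1 and the second assertion of Theorem 2 are the two theorems of Tu, Park and Wang (2020), with the same conditions (S1) and (S2). The bound (3.1) comes at no extra cost.

The rest of this section concerns the scope of these conditions and is not used in proving the theorems. Suppose that each $\beta_i$ is either identically zero or bounded away from zero. Then $w_n=O(K^{1/2})$, and both conditions hold for $\lambda_n=n^{2/5}$ and $\gamma<2/3$. Local sparsity behaves differently.

**Proposition 1.** *Assume* (C1)–(C4) *and* (S1)*. Suppose that $\beta_i$ vanishes on an interval $J$ of positive length, but not on all of $[0,1]$.*

(a) *We have $\rho_n=O(n^{-(1-\gamma)/10})$, so* (S2) *fails.*

(b) *If $\lambda_nn^{-2\gamma/5}\to\infty$, then the length of $\{t\in J:\widehat\beta_i(t)\ne0\}$ tends to zero in probability.*

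By (a), the exact sparsistency statement, although true, does not apply to a locally sparse function with a bounded second derivative. Part (b) gives a weaker form of recovery for such functions. Section A.5 gives an example that meets its tuning conditions.

## Supplementary Material

### A.1. Technical assumptions

The quantities $p$, $d$ and $\gamma$ are fixed, and there is a constant $M$ such that the following hold for all $k$, $l$ and $t$.

**(C1)** The subjects are independent, and $1\le n_k\le M$. Each $t_{kl}$ has a density $f_{kl}$ on $[0,1]$ with $M^{-1}\le f_{kl}\le M$. The times of subject $k$ are independent of the processes $(\boldsymbol x_k,\epsilon_k)$.

**(C2)** $\|\boldsymbol x_k(t)\|_2\le M$, and the eigenvalues of $E\{\boldsymbol x_k(t)\boldsymbol x_k^T(t)\}$ are at least $M^{-1}$.

**(C3)** The process $\epsilon_k$ is independent of $\boldsymbol x_k$, with $E\epsilon_k(t)=0$ and $E\epsilon_k^2(t)\le M$.

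**(C4)** Each $\beta_i$ has a bounded second derivative, and each $K_i\asymp n^{1/5}$.

The errors within a subject may be arbitrarily dependent. Implied constants below do not depend on $n$, $i$, $g$ or $\boldsymbol\alpha$.

### A.2. Two preliminary lemmas

Each group has $d+1$ entries, and each entry lies in at least one and at most $d+1$ groups. Hence

$$\|\boldsymbol\alpha\|_2^2\le\sum_{i,g}\|\boldsymbol\alpha_{A_{ig}}\|_1^2\le(d+1)^2\|\boldsymbol\alpha\|_2^2.\tag{A.1}$$

**Lemma 1.** *Under* (C4)*, we have $\int_{I_{ig}}s_{\boldsymbol\alpha,i}^2\asymp K^{-1}\|\boldsymbol\alpha_{A_{ig}}\|_1^2$ and $\|\boldsymbol s_{\boldsymbol\alpha}\|_2^2\asymp K^{-1}\|\boldsymbol\alpha\|_2^2$.*

**Proof.** Map $I_{ig}$ affinely onto $[0,1]$. The B-splines indexed by $A_{ig}$ become a polynomial basis determined by the images of their knots, which are integers in $[-d,d+1]$. Only finitely many bases arise, so the first claim is the equivalence of norms on $\mathbb R^{d+1}$. Summing over $i$ and $g$ and using (A.1) gives the second. ∎

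**Lemma 2.** *Under* (C1)–(C4)*, we have $\|\boldsymbol U^T\boldsymbol\epsilon\|_2=O_p(n^{1/2})$. Moreover, there are constants $c,C>0$ such that, with probability tending to one, all eigenvalues of $\boldsymbol U^T\boldsymbol U$ lie in $[cn/K,\,Cn/K]$.*

**Proof.** Since $\sum_jB_{ij}^2\le1$, each row of $\boldsymbol U$ has norm at most $M$. The Frobenius norms $\|\boldsymbol U_k\|_F$ are therefore uniformly bounded. The subjects are independent and $E(\boldsymbol U_k^T\boldsymbol\epsilon_k)=\boldsymbol0$, so adding variances gives

$$E\|\boldsymbol U^T\boldsymbol\epsilon\|_2^2=\sum_kE\|\boldsymbol U_k^T\boldsymbol\epsilon_k\|_2^2=O(n),$$

$$E\|\boldsymbol U^T\boldsymbol U-E(\boldsymbol U^T\boldsymbol U)\|_F^2\le\sum_kE\|\boldsymbol U_k^T\boldsymbol U_k\|_F^2=O(n).$$

The first bound proves the first claim. By (C1), (C2) and Lemma 1,

$$E\|\boldsymbol U\boldsymbol\alpha\|_2^2=\sum_{k,l}\int_0^1E\{\boldsymbol x_k^T(t)\boldsymbol s_{\boldsymbol\alpha}(t)\}^2f_{kl}(t)\,dt\asymp n\|\boldsymbol s_{\boldsymbol\alpha}\|_2^2\asymp\frac nK\|\boldsymbol\alpha\|_2^2.$$

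Thus the eigenvalues of $E(\boldsymbol U^T\boldsymbol U)$ are of order $n/K$. By the second bound, those of $\boldsymbol U^T\boldsymbol U$ differ from them by at most $O_p(n^{1/2})=o_p(n/K)$. ∎

### A.3. Proof of Theorem 1

Put $\delta_n=Kn^{-1/2}\asymp K^{-3/2}$. Obtain $\boldsymbol\alpha^*$ from $\widetilde{\boldsymbol\alpha}^0$ by setting to zero every entry of every group with $g\in\mathcal A_{i2}$.

For such a group, $s_{\widetilde{\boldsymbol\alpha}^0,i}=O(K^{-2})$ on $I_{ig}$ by (2.2). By Lemma 1, each deleted entry is then $O(K^{-2})$. There are $O(K)$ such entries and the B-splines sum to one, so

$$\|\boldsymbol\alpha^*-\widetilde{\boldsymbol\alpha}^0\|_2=O(\delta_n),\qquad\sup_t\|\boldsymbol s_{\boldsymbol\alpha^*}(t)-\boldsymbol\beta(t)\|_2=O(K^{-2}).\tag{A.2}$$

It follows that $\boldsymbol e=\boldsymbol y-\boldsymbol U\boldsymbol\alpha^*$ satisfies $\|\boldsymbol e-\boldsymbol\epsilon\|_2=O(n^{1/2}K^{-2})$. Lemma 2 gives

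$$\|\boldsymbol U^T\boldsymbol e\|_2=O_p\{n^{1/2}+(n/K)^{1/2}n^{1/2}K^{-2}\}=O_p(n^{1/2}).\tag{A.3}$$

For $a>0$ and $b\ge0$, we have $a^\gamma-b^\gamma\le a^{\gamma-1}|a-b|$. This is trivial if $b\ge a$, and otherwise follows from $(b/a)^\gamma\ge b/a$. The groups of $\boldsymbol\alpha^*$ vanish on $\mathcal A_{i2}$ and are no larger than those of $\widetilde{\boldsymbol\alpha}^0$ on $\mathcal A_{i1}$. Hence the Cauchy–Schwarz inequality and (A.1) give

$$L(\boldsymbol\alpha^*)-L(\widehat{\boldsymbol\alpha})\le\sum_i\sum_{g\in\mathcal A_{i1}}\Big(\|\widetilde{\boldsymbol\alpha}^0_{A_{ig}}\|_1^\gamma-\|\widehat{\boldsymbol\alpha}_{A_{ig}}\|_1^\gamma\Big)\le(d+1)w_n\|\widehat{\boldsymbol\alpha}-\widetilde{\boldsymbol\alpha}^0\|_2.\tag{A.4}$$

Let $\boldsymbol h=\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*$. Expanding $\mathrm{pl}(\widehat{\boldsymbol\alpha})\le\mathrm{pl}(\boldsymbol\alpha^*)$ and using (A.2)–(A.4) and (S1), we get

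$$\|\boldsymbol U\boldsymbol h\|_2^2\le2\boldsymbol h^T\boldsymbol U^T\boldsymbol e+\lambda_n\{L(\boldsymbol\alpha^*)-L(\widehat{\boldsymbol\alpha})\}\le O_p(n^{1/2})\,(\|\boldsymbol h\|_2+\delta_n).$$

On the event of Lemma 2, the left side is at least $cn^{1/2}\|\boldsymbol h\|_2^2/\delta_n$. Thus $z=\|\boldsymbol h\|_2/\delta_n$ satisfies $z^2\le R_n(z+1)$ with $0\le R_n=O_p(1)$. This forces $z\le R_n+1$, so

$$\|\boldsymbol h\|_2=O_p(\delta_n).\tag{A.5}$$

By Lemma 1 and (A.2), $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2=O_p(K^{-1/2}\delta_n+K^{-2})=O_p(n^{-2/5})$. ∎

### A.4. Proof of Theorem 2

Suppose that $\widehat{\boldsymbol\alpha}_{A_{ig}}\ne\boldsymbol0$. Choose $j\in A_{ig}$ with $\widehat\alpha_{ij}\ne0$, and let $\boldsymbol u$ be the corresponding column of $\boldsymbol U$. Vary this coordinate alone.

Near $\widehat\alpha_{ij}$, the $\ell_1$-norm of each group containing $j$ is positive and affine with slope $\pm1$. The criterion is therefore twice differentiable in this coordinate, and minimality gives

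$$0\le\frac{\partial^2\mathrm{pl}}{\partial\alpha_{ij}^2}(\widehat{\boldsymbol\alpha})=2\|\boldsymbol u\|_2^2-\lambda_n\gamma(1-\gamma)\sum_{g':\,j\in A_{ig'}}\|\widehat{\boldsymbol\alpha}_{A_{ig'}}\|_1^{\gamma-2}.$$

Keep only the term $g'=g$. On the event of Lemma 2, $\|\boldsymbol u\|_2^2\le Cn/K$. Hence, with $c'=\gamma(1-\gamma)/(2C)$, every nonzero group satisfies

$$\|\widehat{\boldsymbol\alpha}_{A_{ig}}\|_1^{2-\gamma}\ge c'\,\frac{\lambda_nK}{n}=c'\rho_n\,\delta_n^{2-\gamma}.\tag{A.6}$$

For $g\in\mathcal A_{i2}$, we have $\widehat{\boldsymbol\alpha}_{A_{ig}}=\boldsymbol h_{A_{ig}}$. On the same event, (A.6), (A.1) and (A.5) give

$$N_n\,(c'\rho_n)^{2/(2-\gamma)}\delta_n^2\le\sum_{i,g}\|\boldsymbol h_{A_{ig}}\|_1^2\le(d+1)^2\|\boldsymbol h\|_2^2=O_p(\delta_n^2).$$

This proves (3.1). Under (S2), the integer $N_n$ tends to zero in probability, so $P(N_n=0)\to1$. ∎

### A.5. Proof of Proposition 1, and an example

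(a) For large $n$, both $\mathcal A_{i1}$ and $\mathcal A_{i2}$ are nonempty. Hence there are adjacent indices $g\in\mathcal A_{i1}$ and $g'\in\mathcal A_{i2}$.

Since $|\beta_i|\le C_iK^{-2}$ on $I_{ig'}$, the mean value theorem gives a point of that interval at which $\beta_i'=O(K^{-1})$. Taylor's formula at this point shows that $\beta_i=O(K^{-2})$ on $I_{ig}$ as well. By (2.2) and Lemma 1, $\|\widetilde{\boldsymbol\alpha}^0_{A_{ig}}\|_1=O(K^{-2})$.

Therefore $1/w_n=O(K^{-2(1-\gamma)})$, and (S1) gives $\lambda_n=O(n^{1/2}K^{-2(1-\gamma)})$. Consequently,

$$\rho_n=O\{(n^{1/2}K^{-3})^{1-\gamma}\}=O(n^{-(1-\gamma)/10}).$$

(b) All but at most two of the knot intervals that meet $J$ lie inside $J$, and so have indices in $\mathcal A_{i2}$. The length in question is thus at most $(N_n+2)/G_i$. By (3.1), this is

$$O_p\big\{(\lambda_nn^{-2\gamma/5})^{-2/(2-\gamma)}+n^{-1/5}\big\}=o_p(1).\qquad∎$$

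For an example, take $p=1$, $\beta_1(t)=(t-1/2)_+^3$ and $\gamma=1/2$. Fix an approximant satisfying (2.2), and let $C_1$ be at least twice the constant in that bound. For $g\in\mathcal A_{11}$,

$$\|\widetilde{\boldsymbol\alpha}^0_{A_{1g}}\|_1\ge\tfrac12\sup_{I_{1g}}\beta_1=\tfrac12\big(g/G_1-\tfrac12\big)^3,\qquad g/G_1-\tfrac12>C_1^{1/3}K^{-2/3}.$$

Comparing the sum with an integral gives $w_n^2=O(K^{7/3})$. The choice $\lambda_n=n^{4/15}$ then satisfies both (S1) and the condition in (b).
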